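# QUANTUM LEARNING FROM TWO COPIES OF A HINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A quantum membership query leaves the learner holding a quantum state: a hint about the target concept. We ask how many further queries a hint leaves to be made. Let $L$ be the norm of the sum of the projections onto the supports of the possible hints; for a classical hint this counts the concepts not ruled out. We prove that for every finite concept class $\mathcal C$, *two* copies of the hint and $O(\sqrt L)$ membership queries identify the target with bounded error. With *one* copy, $\Omega(\sqrt{\log|\mathcal C|})$ queries can be necessary even when $L=2$. As an application we remove the yes/no equivalence oracle from Amplified Impatient Learning, at the cost of a constant factor in queries. We do the same for every quantum learning algorithm, with an arbitrarily small constant loss in success probability, provided that the target is uniformly random or that the class has a transitive symmetry group.

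2020 Mathematics Subject Classification: 81P68, 68Q32, 15A60.

Key Words: quantum algorithms, oracle identification, quantum side information.

## 1. Introduction

Much of the analysis of classical learning algorithms comes down to counting the hypotheses that have not yet been ruled out. A quantum algorithm, interrupted halfway, offers nothing so definite to count. It holds a vector, which may exclude no hypothesis and yet be nearly enough to identify the right one. In this paper we ask whether some number can nevertheless play the part of the count.

Our setting is that of Hunziker, Meyer, Park, Pommersheim and Rothstein [1]. A *student* must identify a target in a known class $\mathcal C$ of $N$ *concepts* $c:X\to\mathbb Z_2$. The *membership oracle* evaluates the target at a point of $X$. The *equivalence oracle* says whether a proposed concept is the target. As in [1], it answers only yes or no, without the counterexample of Angluin's model [2]. The Impatient Learning algorithm of [1] makes one membership query and measures the resulting state as well as possible. If it succeeds with amplitude $s$, then amplitude amplification [3] gives Amplified Impatient Learning, which makes $O(1/s)$ queries to each oracle.

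Conjecture 1 of [1] asserts that $O(\sqrt N)$ membership queries always suffice, the idea being that no class should be harder than the one searched by Grover's algorithm [4]. This was proved by Ambainis *et al.* [5], and Kothari later found the optimal bound for all $N$ and $|X|$ [6]. Consequently a student who has been handed a list of $L$ candidates can finish with $O(\sqrt L)$ queries. The impatient student, however, has been handed a quantum state. Does the conjecture hold for this student too?

Earlier work on side information has concerned Grover's oracle, with classical advice and quantum queries [7,8], or with quantum advice and classical queries [9]. For that oracle a candidate can be checked with one query. In a general class, checking a single candidate can be as hard as learning.

In §2 we call any state that depends on the target a *hint*, and define its *list size* $L$. Standard arguments show that $\Theta(\sqrt L)$ equivalence queries finish the job with certainty. In §3 we show that membership queries do not: there are hints with $L=2$ after which $\Omega(\sqrt{\log N})$ of them are needed. Our main result, in §4, is that a second copy of the hint removes the obstruction. For every class and every hint, pure or mixed, two copies and $O(\sqrt L)$ membership queries suffice for bounded error. The bound of [5,6] is the case of an empty hint.

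This theorem lets us dispense with the equivalence oracle. In §5 we obtain the $O(1/s)$ bound of [1] from membership queries alone. In §6 we consider an arbitrary student who interleaves $a$ membership queries with $b$ equivalence queries. We show that $O(a+b)$ membership queries do almost as well for a uniformly random target, and hence for every target if the class has transitive symmetry. We close in §7 with the case that remains open.

## 2. Formalization of learning from hints

Let $X$ be finite and $N=|\mathcal C|\ge2$. We use the oracles in phase form. For target $c$, the membership oracle is $U_c|x\rangle=(-1)^{c(x)}|x\rangle$, and the equivalence oracle negates $|c\rangle$ and fixes $|c'\rangle$ for $c'\neq c$. Each also fixes an extra basis vector $|\bot\rangle$, so queries can be controlled. A student applies a fixed sequence of oracle calls, separated by arbitrary unitary transformations, and then measures. We count only queries. For operators, $\|\cdot\|$ is the operator norm and $\le$ is the positive semi-definite order.

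**DEFINITION.** A *hint* for $\mathcal C$ is a known family of density matrices $\rho_c$ on a finite dimensional Hilbert space $\mathcal H$. The student receives $\rho_c$ when the target is $c$. If $\Pi_c$ is the projection onto the support of $\rho_c$, the *list size* of the hint is

$$L=\Bigl\|\sum_{c\in\mathcal C}\Pi_c\Bigr\|. \tag{2.1}$$

We use the same term for any family of projections $\Pi_c$, some of which may be zero.

When all the $\rho_c$ coincide, $L=N$. When they are diagonal, $L$ is the largest number of concepts consistent with one value of the hint. When they are pure, $L$ is the norm of their Gram matrix. In general $\log L$ is a conditional Rényi entropy of order zero [10].

For the equivalence oracle, the list size behaves as its name suggests.

**PROPOSITION 2.1.** *Consider students who have one copy of a hint and make $T$ equivalence queries, and no others.*

*(i) Let $M_c$ be the operator on $\mathcal H$ whose expectation is the probability of answering $c$ when the oracle is that of $c$. Then $\sum_c M_c\le(2T+1)^2I$.*

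*(ii) If $L\sin^2\frac{\pi}{4T+2}\le1$, some such student succeeds with certainty whenever the hint is supported in the range of $\Pi_c$.*

*Proof.* (i) Replace every query by the identity. For a unit input $\psi$, let $\psi_t$ be the state before query $t$ and $\psi_{T+1}$ the final state. Let $Q_c$ and $Q'_c$ project onto query $c$ and answer $c$. Restoring the queries one at a time gives

$$\langle\psi|M_c|\psi\rangle^{1/2}\le\|Q'_c\psi_{T+1}\|+2\sum_{t=1}^T\|Q_c\psi_t\|.$$

By Cauchy–Schwarz, the square of the right side is at most $(2T+1)\bigl(\|Q'_c\psi_{T+1}\|^2+2\sum_t\|Q_c\psi_t\|^2\bigr)$. Now sum over $c$.

(ii) Put $\theta=\pi/(4T+2)$ and apply the isometry

$$W=\sin\theta\sum_c|c\rangle\otimes\Pi_c+|\bot\rangle\otimes\Bigl(I-\sin^2\theta\sum_c\Pi_c\Bigr)^{1/2}.$$

If $\Pi_c\psi=\psi$, then $W^\dagger(|c\rangle\otimes\psi)=\sin\theta\,\psi$. So on the plane spanned by $|c\rangle\otimes\psi$ and $W\psi$, the known operator $2WW^\dagger-I$ is the reflection about $W\psi$. Alternating it with the oracle $T$ times rotates $W\psi$ to $|c\rangle\otimes\psi$. ∎

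We claim no novelty here. Part (i) is the hybrid argument of Bennett *et al.* [11], and part (ii) is oblivious amplitude amplification [12,13].

Our algorithms for the membership oracle rest on the state conversion theorem of Lee *et al.* [14], in the form given by Belovs and Yolcu [15]. We include their short proof.

**PROPOSITION 2.2.** *Let $\mathcal K_c$ be subspaces of a finite dimensional Hilbert space. Suppose that linear maps $\tau_c$ and $v_{c,x}$ on $\mathcal K_c$ satisfy*

$$\langle\Psi|\Psi'\rangle-\langle\tau_c\Psi|\tau_{c'}\Psi'\rangle=2\sum_{x:\,c(x)\ne c'(x)}\langle v_{c,x}\Psi|v_{c',x}\Psi'\rangle \tag{2.2}$$

*for all $c,c'\in\mathcal C$, $\Psi\in\mathcal K_c$ and $\Psi'\in\mathcal K_{c'}$. Put $v_c\Psi=\sum_x|x\rangle\otimes v_{c,x}\Psi$. For every $k\ge1$ there is an algorithm with $k$ membership queries which, for target $c$, takes each $\Psi\in\mathcal K_c$ to within $2\|v_c\Psi\|/\sqrt k$ of $\tau_c\Psi$, tensored with a fixed unit vector.*

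*Proof.* Embed the domains and ranges of the $\tau_c$ in one space $\mathcal K$, and let $\mathcal W$ be the space containing the vectors $v_c\Psi$. Both can be taken finite dimensional. By (2.2), the vectors $\Psi\oplus U_cv_c\Psi$ have the same inner products as the vectors $\tau_c\Psi\oplus v_c\Psi$. Hence a single unitary transformation $Y$ of $\mathcal K\oplus\mathcal W$ takes the former to the latter.

Work in $(\mathbb C^k\otimes\mathcal K)\oplus\mathcal W$, and let $\phi\in\mathbb C^k$ be the equal superposition. At step $j$, apply $U_c$ to $\mathcal W$ and then $Y$ to $(|j\rangle\otimes\mathcal K)\oplus\mathcal W$. The $k$ steps effect

$$(\phi\otimes\Psi)\oplus\frac{v_c\Psi}{\sqrt k}\longmapsto(\phi\otimes\tau_c\Psi)\oplus\frac{v_c\Psi}{\sqrt k}.$$

Omitting the second summand from both sides gives the stated error. ∎

We will solve (2.2) one point of $X$ at a time. Fix any ordering $x_1,\dots,x_n$ of $X$. A *node* at level $i$, for $1\le i\le n$, is a nonempty set $V$ consisting of all the concepts with prescribed values at $x_1,\dots,x_{i-1}$. The value at $x_i$ divides it into *sides* $V_0$ and $V_1$, one of which may be empty.

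**DEFINITION.** A *splitting* of the node $V$ is a family of linear maps $w_c$, for $c\in V$, from $\mathcal K_c$ to a common Hilbert space, such that

$$\langle w_c\Psi|w_{c'}\Psi'\rangle=\langle\Psi|\Psi'\rangle\qquad\text{whenever }c\in V_0,\ c'\in V_1. \tag{2.3}$$

Given a splitting of every node, the *cost* of $\Psi\in\mathcal K_c$ is the sum of $\|w_c\Psi\|^2$ over the $n$ nodes containing $c$.

**COROLLARY 2.3.** *If every unit vector in every $\mathcal K_c$ has cost at most $\omega$, then $k$ membership queries take each such vector $\Psi$ to within $\sqrt{2\omega/k}$ of $|c\rangle\otimes\Psi$, tensored with a fixed vector. In particular, they identify $c$ with error probability at most $2\omega/k$.*

*Proof.* Let $\tau_c\Psi=|c\rangle\otimes\Psi$. Give different nodes mutually orthogonal spaces, and let $v_{c,x_i}=w_c/\sqrt2$ for the level $i$ node containing $c$. If $c=c'$, both sides of (2.2) vanish. Otherwise only the first point at which $c$ and $c'$ differ contributes to the sum, since afterwards they lie in different nodes. Then (2.2) is (2.3). Finally, $\|v_c\Psi\|^2\le\omega/2$. ∎

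Building solutions along a decision tree is familiar from the work of Beigi and Taghavi [16] and of Cornelissen, Mande and Patro [17]. There the maps $w_c$ are scalar weights on the edges.

## 3. Learning from one copy

To prove lower bounds we follow Ambainis [18] and run the student on a superposition of targets. If $\varphi_c$ is the student's current state for target $c$, put

$$\Phi=\frac1{\sqrt N}\sum_c|c\rangle\otimes\varphi_c.$$

Let $Z_x$ be the diagonal operator $|c\rangle\mapsto(-1)^{c(x)}|c\rangle$ on the first factor, and let $H$ be any operator on that factor. The student's unitary transformations do not change $\|H\Phi\|$. A membership query acts as $\sum_xZ_x\otimes|x\rangle\langle x|+I\otimes|\bot\rangle\langle\bot|$, so it changes $\|H\Phi\|$ by at most

$$\ell(H):=\max_x\|HZ_x-Z_xH\|. \tag{3.1}$$

An equivalence query acts as $I-2Q$, and the average success probability is $\|Q\Phi\|^2$. In each case $Q$ has the form

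$$Q=\sum_c|c\rangle\langle c|\otimes Q_c, \tag{3.2}$$

with mutually orthogonal projections $Q_c$.

**THEOREM 3.1.** *For every $n\ge1$ there is a class of $N=2^n$ concepts and a pure hint with $L=2$ such that one copy and $T$ membership queries give average success probability at most $(1/\sqrt2+T/\sqrt n)^2$. Thus success probability $2/3$ requires $T>\sqrt{\log_2N}/10$.*

*Proof.* Let $\mathcal C$ consist of all concepts on $X=\{1,\dots,n\}$. Then $\mathbb C^{\mathcal C}$ is a register of $n$ qubits, and $Z_x$ is the Pauli $Z$ on qubit $x$. Writing $X_x$ for the bit flip, put

$$\gamma_x=Z_1\cdots Z_{x-1}X_x,\qquad P=\frac12\Bigl(I+\frac1{\sqrt n}\sum_x\gamma_x\Bigr).$$

The $\gamma_x$ are anticommuting real symmetric involutions with zero diagonal. So $P$ is a real projection with constant diagonal $1/2$. Take the hints to be the unit vectors $\psi_c=\sqrt2P|c\rangle$. Then $\sum_c|\psi_c\rangle\langle\psi_c|=2P$, so $L=2$.

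Since $P$ is symmetric, the initial state $N^{-1/2}\sum_c|c\rangle\otimes\psi_c$ is fixed by $P$ acting on the first factor. Since $Z_x$ commutes with every $\gamma_{x'}$ except $\gamma_x$, we have $\ell(I-P)=1/\sqrt n$. Hence the final state satisfies $\|(I-P)\Phi\|\le T/\sqrt n$. For $Q$ as in (3.2), $QPQ=Q/2$, so $\|QP\|\le1/\sqrt2$. Therefore $\|Q\Phi\|\le1/\sqrt2+T/\sqrt n$. ∎

**REMARK.** The matrix $\sum_x\gamma_x$ is the signed hypercube from Huang's proof of the sensitivity conjecture [19]. Measuring $\psi_c$ gives $c$ half of the time, and otherwise gives $c$ with one bit flipped. The theorem says that searching for the flipped bit is optimal up to a constant factor. By Proposition 2.1(ii), on the other hand, a single equivalence query identifies $c$ with certainty.

For $L=2$ this example is as bad as possible.

**PROPOSITION 3.2.** *For every class and hint, one copy and $k$ membership queries identify the target with error probability at most $4\sqrt{L\log_2N}/k$.*

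*Proof.* Let $\mathcal K_c$ be the range of $\Pi_c$. At each node choose a side $V_y$ with $|V_y|\le|V|/2$, and put

$$w_c\psi=\alpha|c\rangle\otimes\psi\quad(c\in V_y),\qquad w_c\psi=\frac1\alpha\sum_{p\in V_y}|p\rangle\otimes\Pi_p\psi\quad(c\in V\setminus V_y).$$

This is a splitting. A concept lies on the chosen side at most $\log_2N$ times, and the chosen sides at its other nodes are disjoint. So the cost of a unit vector is at most $\alpha^2\log_2N+L/\alpha^2$. Optimize $\alpha$ and apply Corollary 2.3. ∎

## 4. Learning from two copies

Without a hint the logarithm is easily avoided. A splitting is then just a pair of weights with product 1, and when both sides are nonempty,

$$\bigl(\sqrt{|V|}-\sqrt{|V_0|}\bigr)\bigl(\sqrt{|V|}-\sqrt{|V_1|}\bigr)\ge\frac{|V_0||V_1|}{4|V|}\ge\frac18 .$$

So each side can be charged a constant times its decrease in $\sqrt{|V|}$, and the charges telescope to $O(\sqrt N)$; compare [17].

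With a hint, the natural replacement for $|V|$ is the operator $\sum_{c\in V}\Pi_c$. Theorem 3.1 shows that the decrease in its square root cannot pay for splitting one copy. We now show that it does pay for splitting two. In this section $\mathcal K_c$ is the range of $\Pi_c\otimes\Pi_c$.

**PROPOSITION 4.1.** *For a node $V$ and $y\in\{0,1\}$, put*

$$S_y=\sum_{c\in V_y}\Pi_c,\qquad S=S_0+S_1,\qquad D_y=\sqrt S-\sqrt{S_y}.$$

*There is a splitting of $V$ such that, for $c\in V_y$ and $\Psi\in\mathcal K_c$,*

$$\|w_c\Psi\|^2\le3\,\langle\Psi|D_y\otimes I+I\otimes D_y|\Psi\rangle. \tag{4.1}$$

*Proof.* Every $\Pi_c$ with $c\in V$ is supported in the range of $S$. So we may restrict to that range and assume that $R=\sqrt S$ is positive definite. Write $E_t=e^{-tR}$ and $\bar y=1-y$.

We first bound $D_y$ from below. Expanding the square gives $RD_y+D_yR=S_{\bar y}+D_y^2$. Integrating the derivative of $E_tD_yE_t$ therefore gives

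$$D_y=\int_0^\infty E_t(S_{\bar y}+D_y^2)E_t\,dt\ \ge\ \int_0^\infty E_tS_{\bar y}E_t\,dt. \tag{4.2}$$

Next we decompose the identity on the two copies. By the Spectral Theorem,

$$I\otimes I=\int_0^\infty(E_t\otimes RE_t+RE_t\otimes E_t)\,dt,\qquad RE_t=2\int_{t/2}^\infty E_rSE_r\,dr.$$

Let $\Omega=\{(t,r)\mid0<t<2r\}$, let $\sigma$ exchange the two copies, and define

$$T_y=2\iint_\Omega E_t\otimes E_rS_yE_r\,dt\,dr.$$

Substituting the second formula into the first, with $S=S_0+S_1$, we find

$$I\otimes I=T_0+T_1+\sigma T_0\sigma+\sigma T_1\sigma. \tag{4.3}$$

It remains to factor each term. For $c\in V_y$ define two maps from $\mathcal K_c$ to $L^2(\Omega;\mathbb C^V\otimes\mathcal H\otimes\mathcal H)$ by

$$\begin{aligned}
(f_c\Psi)(t,r)&=2\sqrt r\sum_{p\in V_{\bar y}}|p\rangle\otimes\bigl(\Pi_pE_t\otimes\sqrt{S_y}\,E_r\bigr)\Psi,\\
(g_c\Psi)(t,r)&=\frac1{\sqrt r}\,|c\rangle\otimes\bigl(I\otimes\sqrt{S_{\bar y}}\,E_r\bigr)\Psi.
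\end{aligned}$$

Let $c\in V_0$ and $c'\in V_1$. In $\langle f_c\Psi|g_{c'}\Psi'\rangle$ only the term $p=c'$ survives, and its projection disappears because $(\Pi_{c'}\otimes I)\Psi'=\Psi'$. The same happens with the roles exchanged. Thus

$$\langle f_c\Psi|g_{c'}\Psi'\rangle=\langle\Psi|T_0|\Psi'\rangle,\qquad\langle g_c\Psi|f_{c'}\Psi'\rangle=\langle\Psi|T_1|\Psi'\rangle. \tag{4.4}$$

To estimate $f_c$, enlarge $\Omega$ to the whole quadrant, and use (4.2) together with

$$4\int_0^\infty rE_rS_yE_r\,dr\le4\int_0^\infty rR^2e^{-2rR}\,dr=I.$$

This gives

$$\|f_c\Psi\|^2=4\iint_\Omega r\,\langle\Psi|E_tS_{\bar y}E_t\otimes E_rS_yE_r|\Psi\rangle\,dt\,dr\le\langle\Psi|D_y\otimes I|\Psi\rangle. \tag{4.5}$$

For $g_c$, the integral over $t$ contributes a factor $2r$, so

$$\|g_c\Psi\|^2=2\int_0^\infty\langle\Psi|I\otimes E_rS_{\bar y}E_r|\Psi\rangle\,dr\le2\,\langle\Psi|I\otimes D_y|\Psi\rangle. \tag{4.6}$$

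Since $\sigma$ preserves each $\mathcal K_c$, we can set

$$w_c\Psi=\begin{cases}f_c\Psi\oplus g_c\Psi\oplus f_c\sigma\Psi\oplus g_c\sigma\Psi&\text{if }c\in V_0;\\ g_c\Psi\oplus f_c\Psi\oplus g_c\sigma\Psi\oplus f_c\sigma\Psi&\text{if }c\in V_1.\end{cases}$$

Equations (4.3) and (4.4) give (2.3), while (4.5) and (4.6) give (4.1). ∎

**THEOREM 4.2.** *Let $\mathcal C$ be any concept class, and let $\{\Pi_c\}$ have list size $L$. For every $k\ge1$ there is an algorithm with $k$ membership queries which, for target $c$, takes each unit vector $\Psi$ in the range of $\Pi_c\otimes\Pi_c$ to within $(12\sqrt L/k)^{1/2}$ of $|c\rangle\otimes\Psi$, tensored with a fixed vector.*

*In particular, two copies of a hint and $\lceil36\sqrt L\rceil$ membership queries identify every target with probability at least $2/3$.*

*Proof.* Split every node as in Proposition 4.1. Along the nodes containing $c$, the operators $D_y$ telescope to

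$$\Bigl(\sum_{p\in\mathcal C}\Pi_p\Bigr)^{1/2}-\Pi_c\le\sqrt L\,I.$$

So Corollary 2.3 applies with $\omega=6\sqrt L$. The state $\rho_c\otimes\rho_c$ is a mixture of unit vectors in $\mathcal K_c$. ∎

The dependence on $L$ is optimal, however many copies are supplied. Indeed, a classical hint that confines the target of Grover's problem to a block of $L$ items leaves $\Omega(\sqrt L)$ queries to be made [11].

The supports of the hints are sensitive to small perturbations, but the theorem has a robust form which does not mention them.

**COROLLARY 4.3.** *Let $0<\varepsilon<1/6$. Suppose that one copy of a hint and $T$ equivalence queries identify every target with probability at least $1-\varepsilon$. Then two copies and $\lceil17(2T+1)/\varepsilon^2\rceil$ membership queries identify every target with probability at least $1-6\varepsilon$.*

*Proof.* With $M_c$ as in Proposition 2.1(i), let $\Pi_c$ be the spectral projection of $M_c$ for $[1/2,1]$. Since $\Pi_c\le2M_c$, these projections have list size at most $2(2T+1)^2$. Since $I-\Pi_c\le2(I-M_c)$, we have $\operatorname{tr}\rho_c\Pi_c\ge1-2\varepsilon$.

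Run the algorithm of Theorem 4.2 on a purification of $\rho_c\otimes\rho_c$. The component of this vector in the range of $\Pi_c\otimes\Pi_c$ has norm at least $1-2\varepsilon$. After normalization, that component is taken to within $\varepsilon$ of a unit vector with answer $c$. By unitarity, the actual final state has inner product of modulus at least $1-3\varepsilon$ with that unit vector. ∎

The equivalence oracle is the membership oracle of Grover's class. So the idea behind Conjecture 1 of [1] fails in the presence of a hint, by Theorem 3.1, but is restored by one extra copy.

## 5. Impatient learning without the equivalence oracle

One membership query, made in equal superposition, produces

$$\psi_c=\frac1{\sqrt{|X|}}\sum_x(-1)^{c(x)}|x\rangle.$$

These vectors are the columns of the *membership query matrix* $A$ of [1]. Let $G=A^\dagger A$ be their Gram matrix, and put

$$s=\min_c\,(\sqrt G)_{cc}.$$

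As hints they have list size $\|A\|^2$, which can be much larger than $1/s^2$. We therefore damp the large singular values of $A$ with the contraction $F=(I+AA^\dagger)^{-1/2}$.

We use amplitude amplification in the following form ([3], Theorem 3). Suppose a unitary algorithm sets a flag with unknown probability $p>0$. Then an expected $O(1/\sqrt p)$ applications of the algorithm and its inverse produce the flag. If only the flag is measured, the state that remains is the normalized flagged component.

**Twice Impatient Learning**

1. Query the membership oracle in equal superposition, obtaining $\psi_c$.
2. Apply the isometry $\psi\mapsto|1\rangle\otimes F\psi+|0\rangle\otimes\sqrt{I-F^2}\,\psi$.
3. Amplify steps 1 and 2 until the flag reads 1, leaving $F\psi_c/\|F\psi_c\|$.
4. Repeat steps 1–3 to obtain a second copy.
5. Apply the algorithm of Theorem 4.2 with $k=\lceil102/s\rceil$, and measure.

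Step 3 amplifies the student's own flag, so it needs no equivalence oracle.

**THEOREM 5.1.** *For every concept class, Twice Impatient Learning, stopped after $O(1/s)$ membership queries, identifies every target with probability at least $2/3$.*

*Proof.* The vectors $F\psi_c$ have Gram matrix $G(I+G)^{-1}\le I$, so $\sum_cF|\psi_c\rangle\langle\psi_c|F\le I$. By Cauchy–Schwarz,

$$s^2\le(\sqrt G)_{cc}^2\le\bigl(G(I+G)^{-1}\bigr)_{cc}\,(I+G)_{cc}=2\|F\psi_c\|^2.$$

Hence the normalized vectors have list size at most $2/s^2$, and step 5 errs with probability at most $1/6$. The same inequality shows that each amplification has expected cost $O(1/s)$. Abandoning each at twelve times this bound adds at most $1/6$ to the error. ∎

**REMARK.** This covers every case of Theorem 4.1 of [1]. There a matrix $B$ with $B^\dagger B=G$ has constant positive diagonal and satisfies a criticality condition, which together make it Hermitian. Thus $\sqrt G=|B|\ge B$, and our $s$ is at least theirs. Flattening a spectrum by an amplified filter, as in steps 2 and 3, is the idea of quantum rejection sampling, which Ozols, Roetteler and Roland applied to hidden shifts on $\mathbb Z_2^n$ [20].

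## 6. Beyond impatient students

Classically, yes/no equivalence queries are easily removed. One answers them all "no", collects the proposed concepts and the final answer, and eliminates all but one of these with a membership query apiece. A quantum student proposes concepts in superposition, so there is no list to collect. We show instead that whenever a student with two oracles does well, membership queries alone can prepare a hint of small list size.

**PROPOSITION 6.1.** *For each $0<\eta<1$ there is a constant $C_\eta$ with the following property. Suppose a student makes $a\ge1$ membership queries and $b\ge1$ equivalence queries, and identifies a uniformly random target with probability $q>3\eta$. Put*

$$p=q-3\eta,\qquad\kappa=\frac{3C_\eta a}{\eta},\qquad L_0=\frac{9(2b+1)^2}{\eta^2}.$$

*Then there are positive semi-definite $N\times N$ matrices $G$, $G_1$ and $Y_x$, for $x\in X$, such that*

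$$1-G_{cc'}=2\sum_{x:\,c(x)\ne c'(x)}(Y_x)_{cc'},\qquad\sum_x\operatorname{tr}Y_x\le\kappa N, \tag{6.1}$$

$$G_1\le G,\qquad G_1\le L_0I,\qquad\operatorname{tr}G_1=pN. \tag{6.2}$$

*Proof.* Fix a smooth, compactly supported $h:\mathbb R\to[0,1]$ which vanishes on $(-\infty,0]$ and equals 1 on $[\eta,1]$. Write $h(z)=\int\hat h(t)e^{itz}dt$ and set $C_\eta=\int|t\hat h(t)|\,dt$. For Hermitian $\Gamma$,

$$[e^{it\Gamma},Z_x]=i\int_0^te^{ir\Gamma}[\Gamma,Z_x]e^{i(t-r)\Gamma}dr,$$

so in the notation of (3.1),

$$\ell\bigl(h(\Gamma)\bigr)\le C_\eta\,\ell(\Gamma). \tag{6.3}$$

Let $u\in\mathbb C^{\mathcal C}$ be the equal superposition, so that $J=N|u\rangle\langle u|$ is the all ones matrix. Consider two nonempty compact convex sets of real symmetric matrices:

$$\begin{aligned}
\mathcal M&=\Bigl\{\sum_x(Y_x-Z_xY_xZ_x)\Bigm|Y_x\ge0,\ \sum_x\operatorname{tr}Y_x\le\kappa N\Bigr\},\\
\mathcal G&=\bigl\{G_1+G_2\bigm|0\le G_1\le L_0I,\ \operatorname{tr}G_1=pN,\ G_2\ge0,\ \operatorname{tr}G_2=(1-p)N\bigr\}.
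\end{aligned}$$

It suffices to show that $J-G\in\mathcal M$ for some $G\in\mathcal G$. Suppose not. Then some real symmetric $\Gamma$ satisfies $\operatorname{tr}\Gamma(J-G)>\operatorname{tr}\Gamma M$ for all $G\in\mathcal G$ and $M\in\mathcal M$.

Conjugation by $Z_x$ negates $\Gamma-Z_x\Gamma Z_x$, so the largest eigenvalue of this matrix is its norm, $\|[\Gamma,Z_x]\|$. Hence the maximum of $\operatorname{tr}\Gamma M$ over $\mathcal M$ is $\kappa N\ell(\Gamma)$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Gamma$, and put $d=\lceil N/L_0\rceil$. Take $G_1$ proportional to the projection onto the first $d$ eigenvectors, and $G_2$ proportional to the projection onto the first one. This is allowed because $pN/d\le L_0$. The separating inequality gives

$$\langle u|\Gamma|u\rangle>p\lambda_d+(1-p)\lambda_1+\kappa\,\ell(\Gamma).$$

The left side is at most $\lambda_1$, so $\lambda_1>\lambda_d$. Replace $\Gamma$ by $(\Gamma-\lambda_dI)/(\lambda_1-\lambda_d)$. Then $\Gamma$ has fewer than $N/L_0$ positive eigenvalues, and

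$$\Gamma\le I,\qquad\langle u|\Gamma|u\rangle>1-p,\qquad\ell(\Gamma)<1/\kappa.$$

Now set $H=h(\Gamma)$. Using (6.3), and the inequality $h(z)^2\ge z-\eta$ for $z\le1$, we obtain

$$\operatorname{tr}H^2<\frac N{L_0},\qquad\|Hu\|^2>1-q+2\eta,\qquad\ell(H)<\frac{C_\eta}{\kappa}.$$

Run the given student on a superposition of targets, as in §3. For any $Q$ of the form (3.2), the vectors $Q_c\varphi_c$ are mutually orthogonal, so

$$\|HQ\Phi\|^2=\frac1N\sum_c\bigl\|H|c\rangle\bigr\|^2\,\|Q_c\varphi_c\|^2\le\frac{\operatorname{tr}H^2}N<\frac1{L_0}.$$

Thus an equivalence query changes $\|H\Phi\|$ by at most $2/\sqrt{L_0}$, while a membership query changes it by at most $C_\eta/\kappa$. Initially $\|H\Phi\|=\|Hu\|$. At the end, with $Q$ the projection onto success,

$$\|H\Phi\|\le\|HQ\Phi\|+\|(I-Q)\Phi\|\le\frac1{\sqrt{L_0}}+\sqrt{1-q}.$$

It follows that

$$\sqrt{1-q+2\eta}-\sqrt{1-q}\le\frac{aC_\eta}{\kappa}+\frac{2b+1}{\sqrt{L_0}}=\frac{2\eta}3.$$

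But both square roots are at most 1, so their difference is at least $\eta$. This is a contradiction. ∎

The separating matrix $\Gamma$ is an adversary matrix with negative weights, in the sense of Høyer, Lee and Špalek [21], and its duality with (6.1) is that of [14]. The additional step is to pass to $h(\Gamma)$, whose rank is so small that equivalence queries hardly affect it.

**THEOREM 6.2.** *For each $0<\varepsilon<1$ there is a constant $K_\varepsilon$ with the following property. Suppose that, for some concept class, a student making $a\ge1$ membership queries and $b\ge1$ equivalence queries identifies a uniformly random target with probability $q$. Then a uniformly random target can be identified with probability at least $q-\varepsilon$ in either of two ways:*

*(i) with at most $K_\varepsilon(a+b)$ membership queries and no equivalence queries;*

*(ii) with at most $K_\varepsilon a$ membership queries, followed by at most $K_\varepsilon b$ equivalence queries.*

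*Proof.* Put $\eta=\varepsilon/7$. We may assume $q>3\eta$ and apply Proposition 6.1. By (6.1), $G$ has unit diagonal, so it is the Gram matrix of unit vectors $\psi_c$. Write $Y_x$ as the Gram matrix of vectors $v_{c,x}$. Then (6.1) is (2.2) for a one dimensional input space. So $k$ membership queries prepare $\psi_c$ to within $2\|v_c\|/\sqrt k$, and the average of this error over $c$ is at most $2\sqrt{\kappa/k}$.

Since $G_1\le G$, the rule $F\psi_c=\sqrt{G_1}|c\rangle$ defines a linear contraction. We apply it as a flagged filter, as in §5. It passes $\psi_c$ with probability $p_c=(G_1)_{cc}$, and these probabilities have average $p$. Call $c$ *good* if $p_c\ge\eta$. At least a fraction $p-\eta$ of the concepts are good. Let $\Pi_c$ project onto $F\psi_c$ when $c$ is good, and let $\Pi_c=0$ otherwise. Then

$$\sum_c\Pi_c\le\frac1\eta\sum_c\sqrt{G_1}|c\rangle\langle c|\sqrt{G_1}=\frac{G_1}\eta\le\frac{L_0}\eta I.$$

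Choose $m$, depending only on $\eta$, so that $m$ independent trials of success probability $\eta$ include two successes with probability at least $1-\eta$. The new student prepares $m$ copies of $\psi_c$ and filters each. If at least two pass, the student applies Theorem 4.2 to two of them, using $\lceil12\sqrt{L_0/\eta}\,/\eta\rceil$ queries.

With exact copies, each good target would be identified with probability at least $1-2\eta$. The average success probability would therefore be at least $p-3\eta$. Taking $k=\lceil4m^2\kappa/\eta^2\rceil$ queries for each copy lowers this by at most $2m\sqrt{\kappa/k}\le\eta$. What remains is at least $p-4\eta=q-\varepsilon$.

The preparation uses $O_\varepsilon(a)$ queries and the last stage uses $O_\varepsilon(b)$, which proves (i). For (ii), replace the last stage by Proposition 2.1(ii), applied to one copy that passed. ∎

Call a permutation $g$ of $\mathcal C$ a *symmetry* if there are a permutation $\pi$ of $X$ and a function $\beta:X\to\mathbb Z_2$ such that $(gc)(x)=c(\pi x)+\beta(x)$ for all $c$ and $x$. The symmetries form a group. It is transitive when $\mathcal C$ consists of the translates of one function on a finite group, as in Grover's problem and the BATTLESHIP and MAJORITY problems of [1]. It is also transitive when $\mathcal C$ is closed under addition, as in the Bernstein–Vazirani problem.

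**COROLLARY 6.3.** *If the symmetries of $\mathcal C$ act transitively, then the equivalence oracle reduces the worst case, bounded error query complexity of learning $\mathcal C$ by at most a universal constant factor.*

*Proof.* Apply Theorem 6.2(i) with $q\ge2/3$ and $\varepsilon=1/15$. Given the oracle for $c$, choose a uniformly random symmetry $g$. One query to $c$ simulates a query to $gc$, and $gc$ is uniformly distributed. Learning $gc$ and applying $g^{-1}$ thus identifies every $c$ with probability at least $3/5$. A majority vote over a constant number of runs raises this to $2/3$. ∎

## 7. Conclusion

We asked whether the square root bound conjectured in [1] survives when the student's partial knowledge is a quantum state. With one copy of the state it fails, by a factor that can be as large as $\sqrt{\log N}$ and no larger. With two copies it holds for every concept class. This yields the bound of Amplified Impatient Learning from membership queries alone. It also shows that equivalence queries save at most a constant factor for uniformly random targets, up to a small loss in success probability, and for classes with transitive symmetry.

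All these results concern queries. The unitary transformation in Proposition 2.2 is specified by inner products, and we do not claim that it has a small circuit.

Nor have we proved the worst case version of Theorem 6.2 for classes without symmetry. The proof of Proposition 6.1 turns a bound on the rank of $H$ into a bound on the average of $\|H|c\rangle\|^2$, and this step uses the uniform distribution. We expect the conclusion to hold regardless.

**CONJECTURE.** If every concept in a class can be identified with probability at least $2/3$ using $a$ membership queries and $b$ yes/no equivalence queries, then the same is possible with $O(a+b)$ membership queries.

By Theorem 4.2, it would be enough to prepare, with $O(a+b)$ membership queries, a hint of list size $O\bigl((a+b)^2\bigr)$.

## References

[1] M. Hunziker, D. A. Meyer, J. Park, J. Pommersheim and M. Rothstein, "The geometry of quantum learning", quant-ph/0309059; *Quantum Inf. Process.* **9** (2010) 321–341.

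[2] D. Angluin, "Queries and concept learning", *Machine Learning* **2** (1988) 319–342.

[3] G. Brassard, P. Høyer, M. Mosca and A. Tapp, "Quantum amplitude amplification and estimation", quant-ph/0005055; *Contemp. Math.* **305** (2002) 53–74.

[4] L. K. Grover, "A fast quantum mechanical algorithm for database search", *Proc. STOC* (1996) 212–219.

[5] A. Ambainis, K. Iwama, A. Kawachi, H. Masuda, R. H. Putra and S. Yamashita, "Quantum identification of Boolean oracles", quant-ph/0403056; *Proc. STACS* (2004).

[6] R. Kothari, "An optimal quantum algorithm for the oracle identification problem", arXiv:1311.7685; *Proc. STACS* (2014).

[7] A. Montanaro, "Quantum search with advice", arXiv:0908.3066.

[8] X. He, J. Zhang and X. Sun, "Quantum search with prior knowledge", arXiv:2009.08721.

[9] E. P. Hanson, V. Katariya, N. Datta and M. M. Wilde, "Guesswork with quantum side information", arXiv:2001.03598.

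[10] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis (ETH Zürich 2005), quant-ph/0512258.

[11] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, "Strengths and weaknesses of quantum computing", *SIAM J. Comput.* **26** (1997) 1510–1523.

[12] C. Marriott and J. Watrous, "Quantum Arthur–Merlin games", *Comput. Complexity* **14** (2005) 122–152.

[13] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, "Exponential improvement in precision for simulating sparse Hamiltonians", arXiv:1312.1414; *Proc. STOC* (2014).

[14] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek and M. Szegedy, "Quantum query complexity of state conversion", arXiv:1011.3020; *Proc. FOCS* (2011).

[15] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary", arXiv:2301.02003.

[16] S. Beigi and L. Taghavi, "Quantum speedup based on classical decision trees", arXiv:1905.13095; *Quantum* **4** (2020) 241.

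[17] A. Cornelissen, N. S. Mande and S. Patro, "Improved quantum query upper bounds based on classical decision trees", arXiv:2203.02968; *Proc. FSTTCS* (2022).

[18] A. Ambainis, "Quantum lower bounds by quantum arguments", quant-ph/0002066; *J. Comput. System Sci.* **64** (2002) 750–767.

[19] H. Huang, "Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture", *Ann. of Math.* **190** (2019) 949–955.

[20] M. Ozols, M. Roetteler and J. Roland, "Quantum rejection sampling", arXiv:1103.2774; *Proc. ITCS* (2012).

[21] P. Høyer, T. Lee and R. Špalek, "Negative weights make adversaries stronger", quant-ph/0611054; *Proc. STOC* (2007).
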